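# Finite-sample coverage bounds for rounded Bayesian bootstrap intervals for quantile contrasts under log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Round each quantile drawn from the smoothed Bayesian bootstrap outward to an adjacent order statistic. This paper proves that the resulting $1-\alpha$ credible interval has coverage probability at least $1-2\alpha$ for any linear combination of quantiles and interquantile ranges with one term per independent sample, provided the populations have log-concave densities. The bound holds for all sample sizes, all quantile indices, and any number of samples. For quantile terms, log-concavity of the distribution and survival functions suffices, and among smooth distributions it is necessary for a guarantee of this generality. Without rounding, coverage can tend to zero even for exponential populations. For central, separated quantile indices, worst-case undercoverage vanishes as the smallest sample size grows, uniformly in the number of samples.

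*Keywords and phrases:* continuity correction, interquantile range, log-concavity, order statistics, quantile treatment effect

*MSC subject classifications:* Primary 62G15, secondary 62G30

## 1 Introduction

Kaplan and Hofmann (2019) show that the continuity-corrected Bayesian bootstrap (CCBB) of Banks (1988) reproduces the exact coverage probability of order statistic intervals for one quantile. They ask how far this agreement extends, naming quantile differences, interquantile ranges, conditional quantiles, and extreme quantiles. Their argument uses a distribution-free pivot, which is no longer available once two quantiles are involved.

This paper proves a finite-sample guarantee for such objects. The procedure, called here the rounded Bayesian bootstrap (RBB), replaces each CCBB quantile by one of its two neighboring order statistics, in the direction that widens the interval. It needs only binomial random numbers. Suppose each of several independent samples contributes one quantile or one interquantile range to a linear combination, and the populations have log-concave densities. Then a one-sided RBB limit with nominal error rate $\alpha$ fails with probability at most $2\alpha$. Averaged over the nominal rates below any $\alpha$, it fails no more often than claimed (Theorem 1). Sample sizes, quantile indices, population scales, and the number of samples are unrestricted.

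Three further results describe the factor of two and the assumptions. First, with one quantile per sample, exponential populations are least favorable, so the worst-case error rate of a two-sample comparison is found by a one-dimensional search (Corollary 1.1). Second, for central, separated quantile indices, the factor tends to one uniformly in the number of samples (Theorem 2). Third, both the rounding and a shape restriction are needed. For quantile terms from smooth populations, the guarantee holds in full generality if and only if the distribution and survival functions are log-concave (Theorems 1 and 3).

Earlier results for short quantile-contrast intervals are mainly asymptotic. Goldman and Kaplan (2018) obtain two-sided coverage error $O(n^{-2/3}\log n)$ using estimated density ratios. Schultzberg and Ankargren (2022) and Miller (2024) give approximate intervals based on binomial indices. Combining separate order statistic intervals, as in Chu (1957), is valid in finite samples but too wide even asymptotically. For a difference of two medians, the RBB interval is the melded interval of Fay, Proschan and Brittain (2015), who support it by asymptotics and simulation. The rounded draws are also the extreme values of the nonparametric fiducial distribution in Cui and Hannig (2019). The contribution here is therefore the guarantee, rather than the procedure.

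The proofs borrow three ideas. Dominating a product distribution by distributions on totally ordered sets comes from Vlassis and Thomas (2026), who prove Gaffke's conjecture on Dirichlet bounds for a mean. Comparison with an exponential population is classical for one-sample tolerance limits (Hanson and Koopmans, 1964; Barlow and Proschan, 1966). The passage between two conditional probabilities of the same event uses the elementary half of Lorentz (1949). It produces a factor of two in the same way as for averages of $p$-values (Rüschendorf, 1982; Meng, 1994).

Section 2 defines the intervals. Section 3 treats finite samples and Section 4 large samples. Section 5 lists what remains open. All proofs are in Appendix A.

**Notation** The data are $\mathbf Y$, posterior probability is $\pi(\cdot\mid\mathbf Y)$, and $x_+=\max(x,0)$. The standard normal cumulative distribution function (CDF) is $\Phi$, and $z_a=\Phi^{-1}(a)$. BB denotes the Bayesian bootstrap of Rubin (1981).

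## 2 Setup

There are $H$ samples. Sample $h$ has size $n_h\ge1$, population CDF $F_h$, quantile function $Q_h$, and order statistics $Y_{h:1}<\dots<Y_{h:n_h}$. Set $Y_{h:0}=-\infty$ and $Y_{h:n_h+1}=\infty$. The parameter is a finite sum

$$\theta=\sum_{h=1}^H\sum_j c_{hj}\,Q_h(\tau_{hj}),\tag{1}$$

with known $c_{hj}\neq0$ and $\tau_{hj}\in(0,1)$, the latter distinct within each sample.

A CCBB draw for sample $h$ assigns to the $n_h+1$ gaps in the data the spacings of $n_h$ independent standard uniform variables $U_{hi}$. Draws are independent across samples and independent of $\mathbf Y$. Let

$$K_{hj}=\#\{i:U_{hi}\le\tau_{hj}\},\qquad \mathbf K=(K_{hj}).$$

The CCBB draw of $Q_h(\tau_{hj})$ interpolates between $Y_{h:K_{hj}}$ and $Y_{h:K_{hj}+1}$. A BB draw uses only the first $n_h-1$ uniform variables, and its quantile equals one of these same two order statistics.

For an index vector $\mathbf k$, define

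$$\theta^-(\mathbf k)=\sum_{c_{hj}>0}c_{hj}Y_{h:k_{hj}}+\sum_{c_{hj}<0}c_{hj}Y_{h:k_{hj}+1}.\tag{2}$$

Thus $\theta^-(\mathbf K)$ is at most both the BB and the CCBB draw of $\theta$. For $\alpha\in(0,1)$, the RBB lower limit is

$$\underline\theta_\alpha=\inf\{x\in\mathbb R:\pi(\theta^-(\mathbf K)\le x\mid\mathbf Y)>\alpha\}.$$

The upper limit $\overline\theta_\alpha$ is minus the lower limit for $-\theta$. As with classical order statistic intervals, a limit can be infinite when a quantile is too extreme for its sample size.

Two probabilities, both evaluated at the true $\theta$, appear throughout:

$$p=\pi(\theta^-(\mathbf K)\le\theta\mid\mathbf Y),\qquad g(\mathbf k)=\mathrm P(\theta^-(\mathbf k)\le\theta).\tag{3}$$

The first holds the data fixed, and $\underline\theta_\alpha>\theta$ if and only if $p\le\alpha$. The second holds the indices fixed. It is the coverage probability of the order statistic limit (2).

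## 3 Results for finite samples

**Assumption A1.** All observations are independent, and those in sample $h$ have continuous CDF $F_h$.

**Assumption A2.** For each $h$, both $\log F_h$ and $\log(1-F_h)$ are concave.

**Assumption A3.** For each $h$, the contribution of sample $h$ to (1) is either i) $c_hQ_h(\tau_h)$, or ii) $c_h[Q_h(\tau_h')-Q_h(\tau_h)]$, in which case $F_h$ has a log-concave density.

Assumption A2 is the bi-log-concavity of Dümbgen, Kolesnyk and Wilke (2017). It holds for every log-concave density and for some multimodal ones. It implies that $F_h$ has a positive continuous density $f_h$ wherever $0<F_h<1$.

**Theorem 1.** *Let Assumptions A1–A3 hold. For all $H$, sample sizes, coefficients, and quantile indices, and for every $\alpha\in(0,1)$, the following are true.*

*(i) $\mathrm P(g(\mathbf K)\le\alpha)\le\alpha$.*

*(ii) $\displaystyle\int_0^\alpha \mathrm P(\underline\theta_a>\theta)\,da\le\int_0^\alpha a\,da$.*

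*(iii) $\mathrm P(\underline\theta_\alpha>\theta)\le2\alpha$. The same bound holds for the upper limit, so*

$$\mathrm P\big(\underline\theta_{\alpha/2}\le\theta\le\overline\theta_{\alpha/2}\big)\ge1-2\alpha .$$

Part (i) is the form of Bayesian–frequentist agreement that survives the loss of a pivot. The function $g$ depends on the unknown populations. Nevertheless, indices drawn from the posterior yield a coverage probability that is stochastically at least uniform. Parts (ii) and (iii) follow because $p$ and $g(\mathbf K)$ are conditional probabilities of the same event.

Theorem 1 covers quantile treatment effects, differences in differences of quantiles from independent samples, interquantile ranges, and differences of such ranges. With discrete covariates, it applies conditionally on the covariates, and hence to any linear combination of coefficients in a saturated quantile regression with nonempty cells. Applied to $\log Y$, it covers quantile ratios such as the 90/10 ratio for lognormal, Pareto, Weibull, and log-logistic populations.

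Halving $\alpha$ gives a guarantee at the original level. By Theorem 2(ii) below, guaranteed 95% coverage then costs a factor of about $1.14$ in asymptotic length, whatever the fixed value of $H$. With $H$ quantile terms of equal variance, a Bonferroni combination of order statistic intervals costs $\sqrt H\,z_{1-0.025/H}/z_{0.975}$. This is about $1.62$ for $H=2$ and $2.55$ for $H=4$.

For quantile terms, the worst case can be identified.

**Corollary 1.1.** *Let A1 hold, with one quantile per sample. Fix $\alpha$ and all $n_h$, $c_h$, and $\tau_h$. The supremum of $\mathrm P(\underline\theta_\alpha>\theta)$ over populations satisfying A2 equals its supremum over populations in which the observations of sample $h$, multiplied by $\operatorname{sign}(c_h)$, are exponential with arbitrary scale.*

Only the $H-1$ ratios of the scales matter, so the nominal level can be calibrated before seeing the data. The result also bears on the suggestion of Kaplan and Hofmann (2019, §6) to use a non-uniform reference distribution: under A2, the exponential is the reference that protects coverage.

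## 4 Results for large samples

The next result drops A3 and allows several quantiles per sample. Let $n=\min_h n_h$, and let

$$\sigma^2=\sum_h\frac1{n_h}\sum_{j,l}\gamma_{hj}\gamma_{hl}\,[\min(\tau_{hj},\tau_{hl})-\tau_{hj}\tau_{hl}],\qquad\gamma_{hj}=\frac{c_{hj}}{f_h(Q_h(\tau_{hj}))}.$$

This is the usual asymptotic variance of the plug-in estimator of $\theta$.

**Theorem 2.** *Let A1 and A2 hold. Suppose that, within each sample, the quantile indices are at least $\delta>0$ from each other and from $0$ and $1$.*

*(i) There is a constant $C_\delta$, depending only on $\delta$, such that for all $H$ and all $\alpha\in(0,1)$,*

$$\mathrm P(\underline\theta_\alpha>\theta)\le\alpha+C_\delta\,n^{-1/8}.$$

*(ii) If $H$, the populations, and the parameter (1) are fixed as $n\to\infty$, then $[\underline\theta_{\alpha/2},\overline\theta_{\alpha/2}]$ has limiting coverage probability $1-\alpha$ and length $2z_{1-\alpha/2}\,\sigma\,[1+o_p(1)]$.*

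The rate in (i) has not been optimized. Its content is the uniformity in $H$. A posterior quantile draw has a bias of order $1/n$, which overtakes the standard error of an average when $H$ is much larger than $n$. Rounding and A2 together force this bias to point in the safe direction. If either is removed, coverage can collapse.

**Theorem 3.** *Let A1 hold with $H=n^2$ samples of size $n$, all from the same $F$, and let $\theta=H^{-1}\sum_hQ_h(\tau)$. Fix $\alpha$ and $\tau$, and let $n\to\infty$.*

*(i) Suppose $F$ has a positive, continuously differentiable density $f$ near its $\tau$-quantile $q$. If $f/(1-F)$ has a negative derivative at $q$, then $\mathrm P(\underline\theta_\alpha\le\theta)\to0$. If $f/F$ has a positive derivative at $q$, then $\mathrm P(\overline\theta_\alpha\ge\theta)\to0$.*

*(ii) If $F$ is standard exponential, then the coverage probabilities of the unrounded BB and CCBB lower limits tend to zero.*

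Consider densities that are positive and continuously differentiable on an open interval and zero elsewhere. If such a density violates A2, then one of the conditions in (i) holds for some $\tau$. Within this class, A2 is therefore necessary and sufficient for the two-sided bound of Theorem 1 to hold for all parameters with one quantile per sample, all $H$, and all sample sizes.

## 5 Conclusion

Under log-concavity, outward rounding gives the smoothed Bayesian bootstrap a finite-sample coverage guarantee for linear combinations of quantiles and interquantile ranges from independent samples. The guarantee includes extreme quantiles and does not weaken as samples are added.

Two questions are not settled here. The first is whether the factor of two in Theorem 1(iii) can be replaced by one at conventional levels. The second is whether Theorem 1 extends to arbitrary combinations of quantiles within a single sample, for which only Theorem 2 is proved.

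## References

Banks, D. L., 1988. Histospline smoothing the Bayesian bootstrap. Biometrika 75, 673–684.

Barlow, R. E., Proschan, F., 1966. Tolerance and confidence limits for classes of distributions based on failure rate. Annals of Mathematical Statistics 37, 1593–1601.

Chu, J. T., 1957. Some uses of quasi-ranges. Annals of Mathematical Statistics 28, 173–180.

Cui, Y., Hannig, J., 2019. Nonparametric generalized fiducial inference for survival functions under censoring. Biometrika 106, 501–518.

Dümbgen, L., Kolesnyk, P., Wilke, R. A., 2017. Bi-log-concave distribution functions. Journal of Statistical Planning and Inference 184, 1–17.

Fay, M. P., Proschan, M. A., Brittain, E., 2015. Combining one-sample confidence procedures for inference in the two-sample case. Biometrics 71, 146–156.

Goldman, M., Kaplan, D. M., 2018. Non-parametric inference on conditional quantile differences and linear combinations, using L-statistics. Econometrics Journal 21, 136–169.

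Hanson, D. L., Koopmans, L. H., 1964. Tolerance limits for the class of distributions with increasing hazard rates. Annals of Mathematical Statistics 35, 1561–1570.

Kaplan, D. M., Hofmann, L., 2019. High-order coverage of smoothed Bayesian bootstrap intervals for population quantiles. Working paper, University of Missouri.

Lorentz, G. G., 1949. A problem of plane measure. American Journal of Mathematics 71, 417–426.

Meng, X.-L., 1994. Posterior predictive p-values. Annals of Statistics 22, 1142–1160.

Miller, E., 2024. Likelihood-ratio inference on differences in quantiles. arXiv:2401.10233.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum 34, 335–343.

Rubin, D. B., 1981. The Bayesian bootstrap. Annals of Statistics 9, 130–134.

Rüschendorf, L., 1982. Random variables with maximum sums. Advances in Applied Probability 14, 623–632.

Schultzberg, M., Ankargren, S., 2022. Resampling-free bootstrap inference for quantiles. arXiv:2202.10992.

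Vlassis, N., Thomas, P. S., 2026. An exact distribution-free test for means of nonnegative random variables. arXiv preprint.

## A Proofs

### A.1 Preliminary lemmas

Three standard facts are used repeatedly.

**(F1)** If $f$ is positive and log-concave on $\mathbb R$ and $y>0$, then $f(x-y)/f(x)$ is nondecreasing in $x$. If $f$ is also a density with CDF $F$, integration over $y$ shows that the following are nondecreasing in $x$, for each $t>0$:

$$\frac{F(x)}{f(x)},\qquad\frac{f(x)}{1-F(x)},\qquad\frac{F(x)-F(x-t)}{f(x)},\qquad\frac{f(x)}{F(x+t)-F(x)}.$$

**(F2)** A nonzero linear function of a random vector with log-concave density has a log-concave density (Prékopa, 1973). In particular, convolution preserves log-concavity.

**(F3)** If the ratio of two densities is nondecreasing, the numerator is stochastically larger. Now let $\varphi_1,\varphi_2$ be bounded, positive on an interval, and zero elsewhere, with $\varphi_2/\varphi_1$ nondecreasing on that interval. For a positive log-concave density $f$, the ratio $(\varphi_2*f)/(\varphi_1*f)$ is then nondecreasing. Indeed, its value at $x$ is the mean of $\varphi_2/\varphi_1$ under the density proportional to $\varphi_1(y)f(x-y)$, which increases stochastically with $x$ by (F1).

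The first lemma replaces a pair of counts by a position on a single path. It does not assume independence. A subset $R$ of $\Gamma=\{1,\dots,a\}\times\{1,\dots,b\}$ is an *upper set* if it is closed under increasing either coordinate within $\Gamma$. A maximum over the empty set is zero.

**Lemma 1.** *Let $A_1<\dots<A_a$ and $B_1<\dots<B_b$ be real random variables with $\mathrm P(A_i+B_j=0)=0$ for all $i,j$. Set $A_{a+1}=B_{b+1}=\infty$ and*

$$I=\#\{i:A_i\le0\},\qquad J=\#\{j:B_j\le0\},\qquad g(i,j)=\mathrm P(A_i+B_j\le0).$$

*For $(i,j)\in\Gamma$, define the following whenever the conditioning event has positive probability:*

$$\begin{aligned}\lambda(i,j+\tfrac12)&=\mathrm P(A_i\le0\mid A_i+B_j\le0<A_i+B_{j+1}),\\ \lambda(i+\tfrac12,j)&=\mathrm P(B_j>0\mid A_i+B_j\le0<A_{i+1}+B_j).\end{aligned}$$

*Suppose that, among the defined values,*

$$\lambda(r,s)\ge\lambda(r',s')\quad\text{whenever }r\le r'\text{ and }s\ge s'.\tag{4}$$

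*Then there is a random path $\mathcal S$ from $(1,1)$ to $(a,b)$, with unit steps up or right, such that every upper set $R$ satisfies*

$$\mathrm P((I,J)\in R)\le \mathrm E\max_{v\in\mathcal S\cap R}g(v).$$

*Proof.* Regard each argument of $\lambda$ as the midpoint of a lattice edge. Where $\lambda(r,s)$ is undefined, set it equal to the maximum of the defined values $\lambda(r',s')$ with $r'\ge r$ and $s'\le s$. This preserves (4).

Let $R$ be nonempty. As $x$ increases from $-\infty$ to $0$, the point

$$\big(\#\{i:A_i\le x\},\ \#\{j:B_j\le-x\}\big)$$

moves from $(0,b)\notin R$ to $(I,J)$ by unit steps right or down. It can enter $R$ only by stepping right and leave only by stepping down.

It steps from $(i-1,j)$ to $(i,j)$ exactly when $A_i\le0$ and $A_i+B_j\le0<A_i+B_{j+1}$. It steps from $(i,j)$ to $(i,j-1)$ exactly when $B_j>0$ and $A_i+B_j\le0<A_{i+1}+B_j$. Taking the expectation of entries minus exits gives

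$$\begin{aligned}\mathrm P((I,J)\in R)={}&\sum_{(i,j)\in R,\ (i-1,j)\notin R}\lambda(i,j+\tfrac12)\,[g(i,j)-g(i,j+1)]\\&+\sum_{(i,j)\in R,\ (i,j-1)\notin R}\lambda(i+\tfrac12,j)\,[g(i+1,j)-g(i,j)].\end{aligned}$$

The edges $(i,j+1)\to(i,j)$ in the first sum and $(i,j)\to(i+1,j)$ in the second join into a staircase $v_0,\dots,v_m$ along the lower-left boundary of $R$. It begins in row $b+1$ and ends in column $a+1$, so $g(v_0)=g(v_m)=0$. Its other vertices lie in $R$.

Let $\lambda_l$ be the value on the edge from $v_{l-1}$ to $v_l$. By (4), $\lambda_l$ is nonincreasing in $l$. With $V$ standard uniform, summation by parts gives

$$\mathrm P((I,J)\in R)=\sum_{l=1}^{m-1}g(v_l)\,\mathrm P(\lambda_{l+1}<V\le\lambda_l).\tag{5}$$

Let $C_V$ be the set of $(i,j)\in\Gamma$ with

$$\max\{\lambda(i-\tfrac12,j),\lambda(i,j+\tfrac12)\}\ \ge V>\ \min\{\lambda(i+\tfrac12,j),\lambda(i,j-\tfrac12)\},$$

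omitting terms with an argument equal to $\frac12$. This set does not depend on $R$.

Suppose $C_V$ contained $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$. By (4), the minimum for the first point would be at least the maximum for the second, a contradiction. Hence $C_V$ is totally ordered, and it can be extended by a fixed rule to a path $\mathcal S$ from $(1,1)$ to $(a,b)$.

The events in (5) are disjoint, and on the $l$th of them $v_l\in C_V\cap R$. The bound follows. $\square$

The remaining lemmas concern random CDFs taking finitely many values. The constant function $1$ is allowed as the CDF of $-\infty$, with $1*G=1$.

Call a family $\mathcal R$ of CDFs *decreasing* if it excludes $1$, and if $G\in\mathcal R$ and $G'\le G$ imply $G'\in\mathcal R$. For random CDFs, write

$$\mathbf G\preceq\mathbf G'\quad\text{if}\quad\mathrm P(\mathbf G\in\mathcal R)\le\mathrm P(\mathbf G'\in\mathcal R)\text{ for every decreasing }\mathcal R.$$

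This relation is transitive. It is preserved by convolution with an independent random CDF, because $\{G:G*G''\in\mathcal R\}$ is decreasing for each fixed $G''$.

A *ladder* $L$ is a sequence $G_1\ge\dots\ge G_a$ of distinct proper CDFs. Put $G_0=1$ and $G_{a+1}=0$. Let $\mathbf G_L$ equal $G_i$ with probability $G_i(0)-G_{i+1}(0)$, for $0\le i\le a$. If $L$ is random, this choice is made conditionally on $L$. For a fixed ladder and a decreasing family,

$$\mathrm P(\mathbf G_L\in\mathcal R)=\max\{G_i(0):G_i\in\mathcal R,\ 1\le i\le a\}.\tag{6}$$

A ladder is *regular* if it satisfies two conditions:

- Each $G_i$ has a log-concave density $e_i$.
- With $e_{i+1/2}=G_i-G_{i+1}$, the functions $e_1,e_{3/2},e_2,\dots,e_{a+1/2}$ are positive on $\mathbb R$, and each ratio $e_{r+1/2}/e_r$ is nondecreasing.

The condition on the last ratio, $G_a/e_a$, is automatic by (F1). Finally, $L^\epsilon$ denotes the ladder obtained by convolving every member of $L$ with $\mathrm N(0,\epsilon^2)$.

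**Lemma 2.** *If $L$ and $L'$ are regular ladders and $\mathbf G_L,\mathbf G_{L'}$ are independent, then $\mathbf G_L*\mathbf G_{L'}\preceq\mathbf G_{L''}$ for some random regular ladder $L''$.*

*Proof.* Let $A_i=G_i^{-1}(U)$ and $B_j=(G_j')^{-1}(U')$ for independent standard uniform $U,U'$. In the notation of Lemma 1, $\mathbf G_L*\mathbf G_{L'}$ is distributed as $G_I*G_J'$. By independence,

$$\lambda(r,s)=\frac{\int_{-\infty}^0e_r(x)e_s'(-x)\,dx}{\int_{-\infty}^{\infty}e_r(x)e_s'(-x)\,dx},$$

where $e'_s$ denotes the functions attached to $L'$. Raising $r$ or lowering $s$ multiplies the integrand by a nondecreasing function of $x$. Thus (4) holds by (F3).

Let $L''$ consist of the CDFs $G_i*G_j'$ along the path $\mathcal S$. For decreasing $\mathcal R$, the set $\{(i,j)\in\Gamma:G_i*G_j'\in\mathcal R\}$ is an upper set. Lemma 1 and (6) therefore give the domination.

The densities in $L''$ are log-concave by (F2). For a step from $(i,j)$ to $(i+1,j)$, the three successive functions in the definition of regularity are

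$$e_i*e_j',\qquad e_{i+1/2}*e_j',\qquad e_{i+1}*e_j'.$$

They are positive, and their successive ratios are nondecreasing by (F3). Upward steps are symmetric. $\square$

The next two lemmas concern one sample, so the subscript $h$ is dropped. Its size is $n$ and its order statistics are $Y_{(k)}$. Its *error* at fixed indices is its contribution to $\theta^-(\mathbf k)-\theta$. Let $\mathbf G$ be the sampling CDF of this error, with the indices then chosen at random as in Section 2.

**Lemma 3.** *For a single quantile term under A1 and A2, $\mathbf G\preceq\mathbf G_L$ for a ladder $L$ whose members are continuous at zero and for which every $L^\epsilon$ is regular.*

*Proof.* Replacing $Y$ by $-Y$ and $\tau$ by $1-\tau$ if necessary, assume $c>0$. Let

$$q=Q(\tau),\qquad t=-\log(1-\tau),\qquad\Lambda=-\log(1-F).$$

The variables $T_k=\Lambda(Y_{(k)})$ are standard exponential order statistics, with $T_0=0$. The increments $T_{k+1}-T_k$ are independent exponential variables with means $1/(n-k)$.

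Since $\Lambda$ is convex, it lies above its tangent at $q$. Hence

$$c\,(Y_{(k)}-q)\le w\,(T_k-t),\qquad w=\frac{c\,(1-\tau)}{f(q)},\qquad0\le k\le n.\tag{7}$$

Let $L$ consist of the CDFs of the $n+1$ variables on the right. All are continuous at zero. The $k$th is selected by $\mathbf G_L$ with probability $\mathrm P(T_k\le t<T_{k+1})=\mathrm P(K=k)$. Thus (7) gives $\mathbf G\preceq\mathbf G_L$.

The densities in $L^\epsilon$ are positive and log-concave. Each member arises from the previous one by adding an independent variable $uE$, with $u>0$ and $E$ standard exponential. Therefore

$$e_{i+1/2}(x)=u\,e_{i+1}(x)=u\,\mathrm E[e_i(x-uE)].$$

So $e_{i+1}/e_{i+1/2}$ is constant, and $e_{i+1/2}/e_i$ is nondecreasing by (F1). $\square$

**Lemma 4.** *For an interquantile range term with $n\ge2$ and a positive log-concave density on $\mathbb R$, the conclusion of Lemma 3 holds with a random ladder $L$.*

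*Proof.* After rescaling, the term is $d=q_1-q_2\neq0$, where $q_1=Q(\tau_1)$ and $q_2=Q(\tau_2)$. Either sign of $d$ is possible. Set

$$A_i=Y_{(i)}-q_1,\qquad B_j=q_2-Y_{(n+1-j)},\qquad1\le i,j\le n.$$

Write $(i,j)=(k_1,n-k_2)$. The error is $A_i+B_j$, or $-\infty$ if $i=0$ or $j=0$. The pair $(K_1,n-K_2)$ has the same distribution as $(I,J)$ in Lemma 1.

*Step 1: condition (4).* Each $\lambda(r,s)$ is the mass on $x\le0$ of a conditional density. The variable is $x=A_i$ for $(r,s)=(i,j+\frac12)$, and $x=-B_j$ for $(r,s)=(i+\frac12,j)$. Let

$$u=\min(q_1,q_2)+x,\qquad z=\max(q_1,q_2)+x,$$

$$\ell=F(u),\qquad m=F(z)-F(u),\qquad\rho=1-F(z).$$

In either case, one observation sits at $u$ or $z$, and the numbers of observations below, between, and above these points are specified. Up to constants, the conditional densities are as follows.

| | $(i,\,j+\frac12)$ | $(i+\frac12,\,j)$ |
|---|---|---|
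| $d>0$, $i+j\ge n+1$ | $f(z)\,\ell^{n-j}m^{i+j-n-1}\rho^{n-i}$ | $f(u)\,\ell^{n-j}m^{i+j-n-1}\rho^{n-i}$ |
| $d<0$, $i+j\le n$ | $f(u)\,\ell^{i-1}m^{n-i-j}\rho^{j}$ | $f(z)\,\ell^{i}m^{n-i-j}\rho^{j-1}$ |

All other conditioning events have probability zero.

For $d>0$, both entries equal $m^{-n}\varphi_r\chi_s$, where

$$\varphi_i=f(z)\rho^{n-i}m^{i-1},\quad\varphi_{i+1/2}=\rho^{n-i}m^{i},\quad\chi_j=f(u)\ell^{n-j}m^{j-1},\quad\chi_{j+1/2}=\ell^{n-j}m^{j}.$$

Raising $r$ by $\frac12$ multiplies this by $m/f(z)$ or $f(z)/\rho$. Lowering $s$ by $\frac12$ multiplies it by $f(u)/m$ or $\ell/f(u)$.

For $d<0$, both entries equal $m^{n}\varphi_r\chi_s$, where

$$\varphi_i=f(u)\ell^{i-1}m^{-i},\quad\varphi_{i+1/2}=\ell^{i}m^{-i},\quad\chi_j=f(z)\rho^{j-1}m^{-j},\quad\chi_{j+1/2}=\rho^{j}m^{-j}.$$

Raising $r$ by $\frac12$ multiplies this by $\ell/f(u)$ or $f(u)/m$. Lowering $s$ by $\frac12$ multiplies it by $f(z)/\rho$ or $m/f(z)$.

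All four multipliers are nondecreasing in $x$ by (F1). Condition (4) follows from (F3).

*Step 2: the ladder.* Take the path $\mathcal S$ from Lemma 1.

If $d>0$, replace $A_i+B_j$ by the larger variable $\max(A_i+B_j,-d)$. This leaves $g(i,j)$ unchanged. All vertices with $i+j\le n+1$ now give the constant $-d$, so keep only the last such vertex of $\mathcal S$.

If $d<0$, discard the vertices with $i+j>n$, for which $g(i,j)=0$.

Let $L$ consist of the CDFs at the remaining vertices. They are continuous at zero. For a decreasing family $\mathcal R$, the vertices of $\Gamma$ whose CDFs lie in $\mathcal R$ form an upper set. Lemma 1 and (6) thus give $\mathbf G\preceq\mathbf G_L$.

*Step 3: regularity.* Up to a common shift and sign, neighboring members of $L$ are the distributions of $W=Y_{(l)}-Y_{(k)}$, with $k\le l$, and of a range $W'$ extending one order statistic further. By reflection of the population, it suffices to consider $W'=Y_{(l+1)}-Y_{(k)}$.

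The order statistics have a log-concave joint density. By (F2), each range is therefore zero or has a log-concave density.

For $t>0$, let $D(t)=\mathrm P(W\le t<W')$, $m_t(z)=F(z)-F(z-t)$, and

$$\kappa_t(z)=F(z-t)^{k-1}f(z-t)\,m_t(z)^{l-k}\,[1-F(z)]^{n-l}.$$

With proportionality constants free of $t$,

$$D(t)\propto\int\kappa_t,\qquad f_{W'}(t)\propto\int\kappa_t\,\frac{f}{1-F},\qquad f_W(t)\propto\int\kappa_t\,\frac f{m_t}\quad(k<l).$$

For $t'>t$, the ratio $\kappa_{t'}/\kappa_t$ is nondecreasing in $z$. For the first two factors this follows from log-concavity of $F$ and $f$. For the third, $\partial_t\log m_t(z)=f(z-t)/m_t(z)$ is nondecreasing in $z$ by (F1). The normalized $\kappa_t$ thus increases stochastically with $t$.

Now $f/(1-F)$ is nondecreasing in $z$, while $f/m_t$ is nonincreasing in both $z$ and $t$. It follows that $f_{W'}/D$ and $D/f_W$ are nondecreasing on $(0,\infty)$.

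These are the required orderings when $d>0$. When $d<0$, both the order of the ladder and the sign of the argument are reversed, so they are again the required orderings. By (F3), they persist after convolution with the $\mathrm N(0,\epsilon^2)$ density $\phi_\epsilon$, which also makes every function positive.

In the remaining case $W=0$, which arises only for $d>0$, the first ratio is $\int_0^\infty D(t)\phi_\epsilon(x-t)/\phi_\epsilon(x)\,dt$. This is nondecreasing by (F1). $\square$

### A.2 Proof of Theorem 1

*Proof.* For (i), a range term with $n_h=1$ makes $\theta^-(\mathbf K)=-\infty$, and there is then nothing to prove. Otherwise, suppose first that the density for every range term is positive on $\mathbb R$.

Let $\mathbf G^1,\dots,\mathbf G^H$ be the independent random error CDFs. By A1,

$$g(\mathbf K)=(\mathbf G^1*\dots*\mathbf G^H)(0).$$

Lemmas 3 and 4 provide independent ladders $L_1,\dots,L_H$ with

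$$\mathbf G^1*\dots*\mathbf G^H\preceq\mathbf G_{L_1}*\dots*\mathbf G_{L_H}.$$

The family $\{G:G(0)\le\alpha\}$ is decreasing. It therefore suffices to prove the bound for the right side, conditionally on the ladders.

Fix $\alpha'\in(\alpha,1)$. Apply Lemma 2 successively to the regular ladders $L_h^\epsilon$, conditioning on each random ladder as it is produced. Then (6) gives

$$\mathrm P\big((\mathbf G_{L_1^\epsilon}*\dots*\mathbf G_{L_H^\epsilon})(0)\le\alpha'\big)\le\alpha'.\tag{8}$$

As $\epsilon\to0$, the selection probabilities in each ladder converge, because its members are continuous at zero. For each of the finitely many selections, the upper limit of the smoothed convolution at zero is at most its unsmoothed value, by the portmanteau theorem. A selection with unsmoothed value at most $\alpha$ is thus counted in (8) for all small $\epsilon$. Letting $\epsilon\to0$ and then $\alpha'\downarrow\alpha$ proves (i) in this case.

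For general log-concave densities, add independent $\mathrm N(0,\epsilon^2)$ noise to the observations in the range terms. The new densities are positive and log-concave. As $\epsilon\to0$, their quantiles and order statistics converge to the original ones, so the corresponding coverage probabilities satisfy $\limsup g^\epsilon(\mathbf k)\le g(\mathbf k)$ for every $\mathbf k$. The distribution of $\mathbf K$ is unchanged and has finite support. The same limiting argument proves (i).

For (ii) and (iii), let $\mathcal B$ be any event determined by the data, with probability $\beta$. Since $\mathbf K$ is independent of the data,

$$\begin{aligned}\mathrm E[p\,1_{\mathcal B}]&=\sum_{\mathbf k}\mathrm P(\mathbf K=\mathbf k)\,\mathrm P\big(\{\theta^-(\mathbf k)\le\theta\}\cap\mathcal B\big)\\&\ge\mathrm E\,[g(\mathbf K)+\beta-1]_+\\&\ge\int_0^1(v+\beta-1)_+\,dv=\frac{\beta^2}2,\end{aligned}\tag{9}$$

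where the last inequality uses (i).

Take $\mathcal B=\{p\le\alpha\}$. Then

$$\int_0^\alpha\mathrm P(p\le a)\,da=\alpha\beta-\mathrm E[p\,1_{\mathcal B}]\le\alpha\beta-\frac{\beta^2}2\le\frac{\alpha^2}2,$$

which is (ii). The left side is nonnegative, so $\beta\le2\alpha$. Applying this bound to both $\theta$ and $-\theta$ gives (iii). $\square$

### A.3 Proof of Corollary 1.1

*Proof.* Reflect the samples with negative coefficients. For $k\ge1$, the right side of (7) is the error for the sample $wT_1/c,\dots,wT_n/c$, which comes from an exponential population. For $k=0$, both the original and the exponential errors are $-\infty$.

Making this replacement in every sample can only increase $\theta^-(\mathbf k)-\theta$, for all $\mathbf k$ at once. It can therefore only decrease $p$. Exponential distributions and their reflections satisfy A2, so the two suprema are equal. $\square$

### A.4 Proof of Theorem 2

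**Lemma 5.** *Let $T_k$ and $t$ be as in Lemma 3. Let $N=\#\{k\ge1:T_k\le t\}$, and let $K\sim\mathrm{Binomial}(n,\tau)$ be independent of the $T_k$. Then*

$$-t\tau^n\le\mathrm E[T_K]-t\le0.$$

*If $\delta\le\tau\le1-\delta$, then also*

$$\mathrm E\Big[T_K-t-\frac{K-N}{n(1-\tau)}\Big]^2\le C_\delta\,n^{-3/2}.$$

*Proof.* The density of $T_{k+1}$ at $s$ is $(n-k)\mathrm P(T_k\le s<T_{k+1})$. Also, $\mathrm P(K>k)=\mathrm P(T_{k+1}\le t)$. Hence

$$\mathrm E[T_K]=\sum_{k=0}^{n-1}\frac{\mathrm P(K>k)}{n-k}=\int_0^t\mathrm P(T_n>s)\,ds=\int_0^t\big[1-(1-e^{-s})^n\big]ds.$$

This proves the first claim.

For the second, let $\mu_k=\mathrm E[T_k]$, $v_k=\operatorname{Var}(T_k)$, and $M_k=T_k-\mu_k$. The process $M_k$ has independent centered increments, and $\nu=\min(N+1,n)$ is a stopping time. Write

$$T_K-t=(M_K-M_\nu)+(T_\nu-t)+(\mu_K-\mu_\nu).$$

Optional stopping, conditionally on $K$, gives $\mathrm E(M_K-M_\nu)^2=\mathrm E|v_K-v_\nu|$.

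Outside an event of exponentially small probability, $K$ and $\nu$ are at most $n(1-\delta/2)$. There $|v_K-v_\nu|\le C_\delta|K-\nu|/n^2$, and

$$\Big|\mu_K-\mu_\nu-\frac{K-N}{n(1-\tau)}\Big|\le C_\delta\Big[\frac1n+\frac{(K-n\tau)^2+(N-n\tau)^2}{n^2}\Big].$$

On the exceptional event, use $v_k\le2$ and $\mu_k\le1+\log n$. Given $N<n$, the variable $T_\nu-t$ is exponential with mean $1/(n-N)$. If $N=n$, it is bounded in absolute value by $t$.

By the binomial moment bounds, the three remainders have second moments $O(n^{-3/2})$, $O(n^{-2})$, and $O(n^{-2})$. $\square$

*Proof of Theorem 2.* Constants $C$ below depend only on $\delta$. Let $N_{hj}$ count the observations in sample $h$ at or below $Q_h(\tau_{hj})$, and put

$$Z=\sum_{h,j}\gamma_{hj}\Big(\frac{N_{hj}}{n_h}-\tau_{hj}\Big),\qquad Z^*=\sum_{h,j}\gamma_{hj}\Big(\frac{K_{hj}}{n_h}-\tau_{hj}\Big).$$

These variables are independent and identically distributed, with variance $\sigma^2$.

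The function $u\mapsto\sum_j\gamma_{hj}1\{u\le\tau_{hj}\}$ has jumps of sizes $|\gamma_{hj}|$ between intervals of length at least $\delta$. Therefore

$$\sum_h\frac{\|\gamma_h\|^2}{n_h}\le C\sigma^2.$$

In particular, $Z$ is a sum of independent centered variables bounded by $C\sigma n^{-1/2}$. By the Berry–Esseen theorem, the CDF of $Z/\sigma$ is uniformly within $Cn^{-1/2}$ of $\Phi$.

Apply (7) and Lemma 5 to each quantile, reflecting when its coefficient is negative. Each sample has at most $1/\delta$ quantiles, so

$$\theta^-(\mathbf K)-\theta\le Z^*-Z+\sum_hR_h,$$

where the $R_h$ are independent, $\mathrm E[R_h]\le0$, and $\mathrm E[R_h^2]\le C\|\gamma_h\|^2n_h^{-3/2}$. Because the means are nonpositive, the inequality remains true with $\sum_hR_h$ replaced by

$$R=\sum_h(R_h-\mathrm E[R_h]),\qquad\mathrm E[R^2]\le C\sigma^2n^{-1/2}.$$

For any $\xi>0$, it follows that

$$p\ge\Phi(Z/\sigma)-\xi-Cn^{-1/2}-\mathrm P(R>\xi\sigma\mid\mathbf Y).$$

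By the Markov and Chebyshev inequalities, the last term exceeds $\xi$ with probability at most $Cn^{-1/2}\xi^{-3}$. Hence

$$\mathrm P(p\le\alpha)\le\alpha+2\xi+Cn^{-1/2}+Cn^{-1/2}\xi^{-3}.$$

Taking $\xi=n^{-1/8}$ proves (i).

For (ii), the inverse of $\Lambda$ is differentiable at $t$. Lemma 5 and the delta method give

$$\theta^-(\mathbf K)-\theta=Z^*-Z+o_p(\sigma).$$

The posterior distribution of $[\theta^-(\mathbf K)-\theta+Z]/\sigma$ therefore converges weakly in probability to $\mathrm N(0,1)$. Applying the same argument to $-\theta$, the two endpoints are

$$\theta-Z\mp z_{1-\alpha/2}\,\sigma+o_p(\sigma).$$

Both claims follow because $Z/\sigma$ is asymptotically standard normal. $\square$

### A.5 Proof of Theorem 3

*Proof.* Let $X_h=T_{h,K_h}-t$, using the exponential order statistics of sample $h$. By Lemma 5, $\mathrm E[X_h]=O(\tau^n)$, $\mathrm E[X_h^2]=O(1/n)$, and $\sqrt nX_h$ has a nondegenerate normal limit. Since $H=n^2$, Chebyshev's inequality gives

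$$\frac nH\sum_hX_h\xrightarrow{p}0,\qquad\frac1H\sum_h\min(nX_h^2,1)\xrightarrow{p}b\tag{10}$$

for some $b>0$. For any fixed $\epsilon>0$, Hoeffding's inequality and a union bound show that, with probability tending to one, every sample has $1\le K_h\le n-1$ and $|X_h|\le\epsilon$.

For (i), let $\psi$ be the local inverse of $\Lambda=-\log(1-F)$. The hypothesis says $\Lambda''(q)<0$, so $\psi''(t)>0$. Thus there are $\epsilon,\eta>0$ such that

$$\psi(t+x)-q\ge\psi'(t)\,x+\eta x^2\qquad\text{for }|x|\le\epsilon.$$

By (10), $n[\theta^-(\mathbf K)-\theta]\ge\eta b/2$ with probability tending to one. Hence $\mathrm E[p]\to0$, and so $\mathrm P(p>\alpha)\to0$. Reflection gives the claim for the upper limit.

For (ii), on the event above, the unrounded draw from sample $h$ is

$$T_{h,K_h}+V_h\,(T_{h,K_h+1}-T_{h,K_h}),$$

where $V_h\in[0,1]$ depends only on the uniform variables.

For the BB, $V_h=1\{U_{hn}>\tau\}$, which has mean $1-\tau$. For the CCBB, $V_h$ is the relative position of $\tau$ between the two neighboring uniform order statistics. The two distances, multiplied by $n$, converge to independent standard exponential variables, so $\mathrm E[V_h]\to1/2$.

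Given the uniform variables, the data spacing equals $E_h/(n-K_h)\ge E_h/n$, with the $E_h$ independent standard exponential. The unrounded draw $\theta^*$ therefore satisfies, with probability tending to one,

$$n(\theta^*-\theta)\ge\frac nH\sum_hX_h+\frac1H\sum_hV_hE_h.$$

The right side converges in probability to a positive constant. Thus $\pi(\theta^*\le\theta\mid\mathbf Y)\to0$ in probability, and the coverage probability of the lower limit tends to zero. $\square$
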